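\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\sfG}{\mathsf{G}}
\DeclareMathOperator{\orb}{orb}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{The Price of Symmetry in Information Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Information Attribution divides the mutual information between $n$ inputs and a target among the $N=2^n$ sets of inputs. It applies a value to a coalitional game in which the worth of each coalition is obtained from a maximum-entropy problem. We ask how many worths must be queried if we are free to choose the value. For every value satisfying Efficiency, Symmetry, and the Null player axiom, exact deterministic evaluation on monotone $\{0,1\}$-valued games takes $N^{\Omega(\log\log N)}$ queries. Neither linearity nor positivity is assumed. Among symmetric random-order values, the optimal number of queries for exact evaluation is $N^{(1+o(1))\log_2\log_2N}$. This lower bound holds already for the games induced by probability distributions on arbitrary finite state spaces, and a lexicographic value attains it. The proofs rest on two theorems about set systems. The sharper one says that every linear order of the subsets of an $n$-element set has an initial segment with only $n^{o(n)}$ automorphisms.
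\end{abstract}
\end{frontmatter}

\section{Introduction}
Mutual information measures how much a collection of input variables reveals about a target. It does not say which inputs, or which combinations of them, are responsible. Williams and Beer \cite{WB} proposed to answer this question by a decomposition into nonnegative terms. Ay, Polani, and Virgo \cite{APV} obtained such a decomposition, with one term for each set of inputs, from the hierarchical value of Faigle and Kern \cite{FK}. Their method, Information Attribution, is very expensive. It uses the worth of every nonempty down-set of a boolean algebra, and there are at least $2^{\binom{n}{\lfloor n/2\rfloor}}$ of these for $n$ inputs.

Kroupa, Vannucci, and Votroubek \cite{KVV} observed that many other values can serve the same purpose, among them all random-order values. This raises the hope that a cheap one exists. In their conclusions they predict that neither the hierarchical value nor other random-order values admit an efficient algorithm, and that sampling will be unavoidable. Their evidence is the hardness of counting linear extensions. That evidence concerns arbitrary posets \cite{BW}, and it does not apply to values whose definition involves no counting. We therefore study the following problem.
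\begin{quote}
How many coalitions must be evaluated by the cheapest value that distributes the total worth, gives nothing to null players, and ignores the names of the inputs?
\end{quote}

\subsection{The assumptions}
Let $V=\{1,\dots,n\}$. The \emph{players} are the subsets of $V$. They form the boolean algebra $P$, which has $N=2^n$ elements. A \emph{coalition} is a down-set of $P$ with respect to inclusion, and $\calD$ is the set of coalitions. A \emph{game} is a function $v\colon\calD\to\R$ with $v(\emptyset)=0$, and $\sfG$ is the linear space of games. A game is \emph{simple} if it is monotone, takes only the values $0$ and $1$, and has $v(P)=1$. A \emph{value} is a map $\varphi\colon\sfG\to\R^P$. We use the axioms of \cite{KVV}, which are recalled in Section~\ref{sec:val}. All logarithms have base $2$ unless written $\ln$.

An algorithm accesses a game through \emph{queries}. It names a coalition $S$ and receives the exact number $v(S)$. Queries may be adaptive, and all other computation is free. Since the output has $N$ coordinates, we regard a number of queries polynomial in $N$ as efficient.

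\subsection{Information games}
Let $p$ be the joint distribution of inputs $X=(X_1,\dots,X_n)$ and a target $Y$, all with finite state spaces. Write $X_A=(X_x)_{x\in A}$. The \emph{information game} of $p$ is given on nonempty coalitions by
\begin{equation}\label{eq:vp}
v_p(S)=\min\{I_q(X;Y)\mid q_X=p_X,\ q_{X_AY}=p_{X_AY}\text{ for all }A\in S\}.
\end{equation}
The constraints fix $q_X$ and $q_Y$, so the minimizer is the distribution of maximum entropy. Thus \eqref{eq:vp} is the game of \cite{APV,KVV}, and one query amounts to one maximum-entropy problem. The game $v_p$ is monotone, $v_p(\{\emptyset\})=0$, and $v_p(P)=I(X;Y)$. Any efficient and positive value therefore decomposes $I(X;Y)$ into nonnegative terms.

\subsection{The results, briefly}
The first theorem rules out efficient exact evaluation under three axioms.

\begin{theorem}\label{thm:general}
Let $n$ be sufficiently large, and let $\varphi$ satisfy Efficiency, Symmetry, and the Null player axiom on simple games. Every deterministic algorithm that computes $\varphi$ exactly on all simple games makes at least $n^{n/500}$ queries on one of them.
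\end{theorem}

Note that $n^n=N^{\log\log N}$. For linear values the obstruction is present already among information games, and for positive linear values we find the exact exponent. Put
\[
L_n=\frac{n!}{(2\log n)^{2n}}=N^{(1-o(1))\log\log N}.
\]

\begin{theorem}\label{thm:linear}
Let $\varphi$ satisfy Linearity, Efficiency, Symmetry, and the Null player axiom. Consider a deterministic algorithm that computes $\varphi$ exactly on all information games, with no bound on the sizes of the state spaces.
\begin{enumerate}
\item If $n$ is sufficiently large, it makes at least $n^{n/210}$ queries on some information game.
\item If $n\ge4$ and $\varphi$ also satisfies Positivity, it makes at least $L_n$ queries on some information game.
\end{enumerate}
Both bounds, divided by $3$, hold for the expected number of queries of a randomized algorithm that is exactly correct with probability at least $2/3$ on each information game. Conversely, there is a value satisfying all five axioms that can be computed on every game with at most $n!\,N$ queries.
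\end{theorem}

The values satisfying all five axioms are exactly the symmetric random-order values (Lemma~\ref{lem:flow}). The cheapest of them thus costs $N^{(1+o(1))\log\log N}$ queries. The last theorem shows that sampling cannot be replaced by a deterministic approximation scheme.

\begin{theorem}\label{thm:approx}
Let $n\ge4$, let $\varphi$ be a symmetric random-order value, and consider the monotone games with $v(P)=1$. A deterministic algorithm that approximates every coordinate of $\varphi$ with error less than $1/(4N^2)$ on all these games needs more than $L_n/(2N)$ queries. For every $0<\varepsilon<1$, a randomized algorithm achieves error at most $\varepsilon$ in all coordinates, with probability at least $2/3$, using $O(\varepsilon^{-2}N\log N)$ queries.
\end{theorem}

Together these results prove the prediction of \cite{KVV} in the query model, for all symmetric random-order values. Symmetry cannot be omitted, since a single marginal vector is a random-order value that costs only $N$ queries.

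\subsection{Outline and methodology}
A symmetric linear value that depends on a coalition depends on all its images under permutations of the inputs. A cheap value can therefore use only coalitions with many automorphisms. Efficiency and the Null player axiom force it to connect $\emptyset$ with $P$ through such coalitions, one player at a time. Section~\ref{sec:sym} shows that this is impossible, and it contains the main work of the paper. We first treat increasing chains by a short counting argument. We then allow arbitrary deletions along the way, which requires an argument on many scales. Section~\ref{sec:val} derives the three theorems, and it ends with a discussion of related work. Section~\ref{sec:concl} lists what remains open. The fact that we need about information games is proved in \ref{a:IG}.

\section{Coalitions and Their Symmetries}\label{sec:sym}
We call the elements of $V$ \emph{points}. The group $\Sym(V)$ acts on $P$ and on the families $F\subseteq P$. Let
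\[
\orb(F)=|\{\sigma F\mid\sigma\in\Sym(V)\}|,
\]
so that $F$ has $n!/\orb(F)$ automorphisms. We omit the braces around singletons in expressions such as $S\cup A$ and $S\setminus A$, where $S$ is a coalition and $A$ is a player. For a player $A$ and points $x\in A$, $y\notin A$, the set obtained by exchanging $x$ for $y$ is written $A-x+y$.

\subsection{Linear orders}
Suppose that the edges of a complete graph are linearly ordered. Call an edge $yz$ \emph{balanced} if, for every other vertex $x$, the edges $xy$ and $xz$ are both earlier than $yz$ or both later than $yz$.

\begin{lemma}\label{lem:balanced}
An edge-ordered complete graph on $m$ vertices has at most $\frac12m\log m$ balanced edges.
\end{lemma}
\begin{proof}
Let $e_1<\dots<e_r$ be the balanced edges. A \emph{route} of length $j\le r$ is a sequence of vertices $(x_0,\dots,x_j)$ such that, for each $i\ge 1$, either $x_i=x_{i-1}$ or $\{x_{i-1},x_i\}=e_i$.

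We show that two different routes of length $r$ with the same start have different ends. At the first index $i$ where they differ, we have $\{x_i,x_i'\}=e_i$. Suppose now that, for some $i<r$, the vertices $x_i,x'_i$ are distinct and $x_ix'_i\le e_i$. This edge is not $e_{i+1}$, so at most one of its ends lies on $e_{i+1}=yz$. If neither route moves, the edge is unchanged. Otherwise one route moves, say from $y$ to $z$, while the other stays at a vertex $x\notin\{y,z\}$. Since $xy<yz$ and $yz$ is balanced, we get $xz<yz$. In both cases $x_{i+1}\ne x'_{i+1}$ and $x_{i+1}x'_{i+1}\le e_{i+1}$. By induction, the ends differ.

Let $a_j(x)$ count the routes of length $j$ that end at $x$. Then $a_0(x)=1$, and we have just shown that $a_r(x)\le m$. At the edge $e_j=yz$, the counts of $y$ and $z$ are both replaced by their sum, and the other counts are unchanged. The product $\prod_xa_j(x)$ thus grows by a factor of at least $4$. Hence $4^r\le m^m$.
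\end{proof}

The bound is attained when the vertices are $0,\dots,2^d-1$ and the edges $yz$ are ordered by the bitwise sum $y\oplus z$. The edges with $y\oplus z=2^i-1$ are then balanced for $i=1,\dots,d$.

\begin{proposition}\label{pro:chain}
Let $1\le k\le n-2$ and $m=n-k$. In every linear order of $P$ there is a $k$-element set $A$ whose family $S$ of strict predecessors satisfies
\begin{equation}\label{eq:chain}
\orb(S)\ge m!\left(1+\frac{m\log(k+2)}{2k+2}\right)^{-m}.
\end{equation}
If $n\ge4$ and $k=\lceil n/\log n\rceil$, then $\orb(S)\ge L_n$.
\end{proposition}
\begin{proof}
For a $k$-set $A$, define an equivalence relation on $V\setminus A$ as follows. We put $y\equiv_Az$ if, for every $x\in A$, the sets $A-x+y$ and $A-x+z$ lie on the same side of $A$ in the order. Let $b(A)$ be the number of unordered pairs of distinct equivalent points.

Fix a set $U$ of $k+2$ points. Order the edges $e$ of the complete graph on $U$ according to the positions of the $k$-sets $U\setminus e$. If $A=U\setminus\{y,z\}$ and $x\in A$, then the edges $yz$, $xz$, $xy$ correspond to $A$, $A-x+y$, $A-x+z$, respectively. So $yz$ is balanced exactly when $y\equiv_Az$. Summing Lemma~\ref{lem:balanced} over all $U$ gives
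\[
\sum_{|A|=k}b(A)\le\binom n{k+2}\frac{(k+2)\log(k+2)}2
=\binom nk\frac{m(m-1)\log(k+2)}{2k+2}.
\]
Choose $A$ for which $b(A)$ is at most the average, and let $S$ be its family of strict predecessors.

A permutation that fixes $A$ pointwise and preserves $S$ maps each class $C$ of $\equiv_A$ onto itself. Consequently, $\orb(S)\ge m!/\prod_C|C|!$. The product in the denominator has $m$ factors, namely $1,\dots,|C|$ for each class $C$, and their sum is $m+b(A)$. By the inequality of arithmetic and geometric means, it is at most $(1+b(A)/m)^m$. This proves \eqref{eq:chain}.

For $n\ge4$ and $k=\lceil n/\log n\rceil$, we have $2\le k\le n-2$ and $n^k\le n2^n\le4^n$. Thus $m!\ge n!/4^n$, while the expression in parentheses in \eqref{eq:chain} is at most $1+\frac12(\log n)^2\le(\log n)^2$.
\end{proof}

\subsection{Ascents}
The proof of Lemma~\ref{lem:balanced} relies on the fact that an edge, once inserted, stays present. For values that are not positive or not linear, we have to allow deletions.

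\begin{definition}
An \emph{ascent} is a finite sequence $F_0,F_1,\dots$ of subfamilies of $P$ that starts at $\emptyset$, ends at $P$, and satisfies $|F_{t+1}\setminus F_t|\le1$ at every step.
\end{definition}

A step may add only one set, but it may delete any number of sets.

\begin{proposition}\label{pro:ascent}
If $n$ is sufficiently large, every ascent has a term $F$ with $\orb(F)\ge n^{n/210}$.
\end{proposition}

Two points $y,z$ are \emph{twins} in $F$ if $y=z$ or the transposition $(y\,z)$ preserves $F$. This is an equivalence relation. Put $R=\lceil\sqrt n\rceil$, and define the \emph{weight} of a partition $\Pi$ of a subset of $V$ by
\[
w(\Pi)=\sum_{C\in\Pi}\min\{|C|,R\}.
\]
Refining a partition cannot decrease its weight.

\begin{lemma}\label{lem:weight}
If $n$ is sufficiently large, every ascent has a term whose partition into twin classes has weight at least $n/50$.
\end{lemma}

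We prove this lemma in Section~\ref{sec:scales}. To pass from twins to all automorphisms, we use the classical argument of Bochert \cite{Bochert}.

\begin{proof}[Proof of Proposition~\ref{pro:ascent}]
Let $F$ be the term given by Lemma~\ref{lem:weight}. Select $\min\{|C|,R\}$ points from each twin class $C$. The selected points form a set $W$ with $|W|\ge n/50$. Split $W$ into sets $W_1,\dots,W_R$, none of which contains two distinct twins. Let $K$ be the group of permutations in $\prod_i\Sym(W_i)$ that preserve $F$.

The group $K$ contains no $3$-cycle. Indeed, the group generated by $(x\,y\,z)$ has the same orbits on $P$ as $\Sym(\{x,y,z\})$. If $(x\,y\,z)\in K$, then $x,y,z$ would be twins in a common $W_i$.

Let $Z\subseteq W$ be a smallest set whose pointwise stabilizer in $K$ is trivial. Suppose that $|Z|>|W|/2$. Then some nontrivial $\sigma\in K$ fixes $W\setminus Z$ pointwise. Let $x\in Z$ be moved by $\sigma$. Some nontrivial $\tau\in K$ fixes $Z\setminus\{x\}$ pointwise, and $\tau$ must move $x$. The supports of $\sigma$ and $\tau$ meet exactly in $x$, so their commutator is a $3$-cycle. This is a contradiction.

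Hence $m=|W\setminus Z|\ge n/100$. No nontrivial element of $\prod_i\Sym(W_i\setminus Z)$ preserves $F$. For large $n$ it follows that
\[
\orb(F)\ge\prod_i|W_i\setminus Z|!\ge\frac{m!}{R^m}\ge\Bigl(\frac m{eR}\Bigr)^m\ge\Bigl(\frac{\sqrt n}{300}\Bigr)^{n/100}\ge n^{n/210}.\qedhere
\]
\end{proof}

\subsection{Persistent distinctions}\label{sec:scales}
This section proves Lemma~\ref{lem:weight}. We construct nested time intervals on which more and more pairs of points are never twins. Along with each interval we keep a large family of sets that goes from almost absent to almost present during the interval. This family forces the next distinctions.

Throughout, $n$ is sufficiently large and $\delta=2^{-R}$. In particular, $\delta$ is smaller than any fixed negative power of $n$. We fix an ascent and assume, for a contradiction, that all its twin partitions have weight less than $n/50$. We will use the following consequence.
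\begin{itemize}
\item[(A)] If $\Pi$ is a partition of a subset of $V$, and points in different parts of $\Pi$ are not twins in some fixed $F_t$, then $w(\Pi)<n/50$.
\end{itemize}
This holds because the twin classes of $F_t$, restricted to that subset, refine $\Pi$.

Call a part \emph{large} if it has at least $8R$ points. Let $\ell(\Pi)$ be the number of points in the large parts of $\Pi$.
\begin{itemize}
\item[(B)] Let $\Theta$ refine $\Pi$, with $w(\Theta)-w(\Pi)<R$. Then every large part of $\Pi$ contains exactly one part of $\Theta$ with at least $R$ points, called its \emph{core}. In total, fewer than $R$ points of the large parts lie outside the cores.
\end{itemize}
Indeed, the pieces of a large part have total weight less than $2R$. So there cannot be two pieces with at least $R$ points, and the pieces cannot all be smaller than $R$. Each point outside a core adds $1$ to $w(\Theta)-w(\Pi)$.

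Let $\Gamma(\Pi)$ be the product of the symmetric groups on the large parts of $\Pi$. A \emph{cell} of $\Pi$ is an orbit of $\Gamma(\Pi)$ on $P$. The sets in a cell have a prescribed trace outside the large parts and a prescribed number of points in each large part.

\begin{definition}
A \emph{stage} consists of a partition $\Pi$ of a subset of $V$, a cell $O$ of $\Pi$, and a time interval $[s,s']$, with the following properties. Here $\mu$ is the uniform probability measure on $O$.
\begin{itemize}
\item[(S1)] Points in different parts of $\Pi$ are not twins in $F_t$ for any $t\in[s,s']$.
\item[(S2)] $\mu(F_s)\le\delta^6$ and $\mu(F_{s'})\ge1-\delta^6$.
\item[(S3)] At most $2w(\Pi)$ points are not covered by $\Pi$.
\item[(S4)] $\log|O|\ge\ell(\Pi)-21w(\Pi)$.
\end{itemize}
\end{definition}

The partition $\{V\}$, the cell of all $\lfloor n/2\rfloor$-sets, and the whole time interval form a stage. We will show that every stage yields another stage of larger weight. Since weights are integers bounded by $n$, this is the desired contradiction.

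Fix a stage. At most $8w(\Pi)$ points lie in parts that are not large. Thus (S3), (S4), and (A) give $\log|O|\ge n-31w(\Pi)>19n/50$. Writing $\kappa=1/|O|$, we obtain
\begin{equation}\label{eq:kappa}
\kappa\le\delta^{13j+30}\qquad\text{whenever }0\le jR\le n/50.
\end{equation}
For a time interval $I=[t,t']$, define its \emph{gain} and \emph{diameter} by
\[
g(I)=g(t,t')=\mu(F_{t'}\setminus F_t),\qquad
\diam I=\max_{a,b\in I}\mu(F_a\triangle F_b).
\]
The gain is subadditive over consecutive intervals, and $g(t,t+1)\le\kappa$.

For points $y,z$ in a common large part of $\Pi$, put $d_t(y,z)=\mu(F_t\triangle(y\,z)F_t)$. Let $\Pi(t,\varepsilon)$ be obtained from $\Pi$ by splitting each large part into the connected components of the graph with edges $d_t(y,z)\le\varepsilon$.
\begin{itemize}
\item[(C)] Let $H$ be a product of symmetric groups on disjoint sets, each contained in one of these components. Then
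\[
\sum_{O'}\min\{\mu(O'\cap F_t),\,\mu(O'\setminus F_t)\}\le2n^2\varepsilon,
\]
where $O'$ runs over the orbits of $H$ in $O$.
\end{itemize}
To see this, note that $\Gamma(\Pi)$ preserves $\mu$, so $\sigma\mapsto\mu(F_t\triangle\sigma F_t)$ is subadditive on $\Gamma(\Pi)$. A transposition within a component is a product of fewer than $2n$ transpositions along edges. Every $\sigma\in H$ is a product of fewer than $n$ transpositions within components. Hence $\mu(F_t\triangle\sigma F_t)\le2n^2\varepsilon$. The average of the left side over $H$ equals $\sum_{O'}2f(1-f)\mu(O')$, where $f$ is the density of $F_t$ in $O'$. Finally, $2f(1-f)\ge\min\{f,1-f\}$.

\paragraph{Step 1: new distinctions are forced}
Call $t\in[s,s']$ \emph{calm} if
\[
w(\Pi(t,\delta^5))-w(\Pi)<R.
\]
For calm $t$, let $E_t$ be the set of points in large parts of $\Pi$ that lie outside the cores given by (B). Then $|E_t|<R$.

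The sets in $O$ meet each large part $C$ in the same number $a_C$ of points. For a subset $E$ of the union of the large parts, let $O[E]$ consist of the $A\in O$ such that
\[
x\in A\iff a_C>|C|/2\qquad\text{for all large $C$ and all }x\in E\cap C.
\]
Suppose that $|E|\le2R$, and expose the points of $E$ one at a time. Each has the required status with conditional probability at least $(|C|/2-2R)/|C|\ge1/4$. Thus $\mu(O[E])\ge\delta^4$.

For calm $t$, the family $O[E_t]$ is a single orbit of the product of the symmetric groups on the cores. By (C), the indicator of $F_t$ equals a constant $c_t\in\{0,1\}$ on $O[E_t]$, apart from a set of measure at most $2n^2\delta^5$. This determines $c_t$, since $4n^2\delta^5<\delta^4$.

By (S2), all the numbers $d_s(y,z)$ and $d_{s'}(y,z)$ are at most $2\delta^6\le\delta^5$. So $s$ and $s'$ are calm, with $c_s=0$ and $c_{s'}=1$. Choose consecutive calm times $t_0<t_1$ with $c_{t_0}=0$ and $c_{t_1}=1$. Looking at $O[E_{t_0}\cup E_{t_1}]$, we find $g(t_0,t_1)\ge\delta^4-4n^2\delta^5$. By \eqref{eq:kappa}, the interval $I_0=[t_0+1,t_1-1]$ is nonempty and
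\[
g(I_0)\ge\delta^4-4n^2\delta^5-2\kappa\ge\delta^5.
\]
It contains no calm time.

\paragraph{Step 2: windows at smaller scales}
Put $\beta_j=\delta^{13j}$ and $\gamma_j=64^{-j}\delta^5\beta_j$. A \emph{$j$-window} is an interval $I\subseteq I_0$ with $\diam I\le\beta_j$ and $g(I)\ge\gamma_j$. In particular, $I_0$ is a $0$-window. If $jR\le n/50$, then $j+1\le R/6$, and \eqref{eq:kappa} gives
\begin{equation}\label{eq:gamma}
\gamma_j\ge\delta^{13j+6},\qquad\kappa\le\gamma_{j+1}\le\gamma_j/64.
\end{equation}
\begin{itemize}
\item[(D)] Let $jR\le n/50$. Every $j$-window $I$ contains $(j+1)$-windows $I',I''$ and times $u\in I'$, $u'\in I''$ such that $u<u'$ and $g(u,u')\ge\gamma_j/4$.
\end{itemize}
We first show that an interval $J\subseteq I$ containing no $(j+1)$-window has $g(J)<\gamma_j/4$. Write $\beta=\beta_{j+1}$ and $\gamma=\gamma_{j+1}$, so that $\gamma\le\beta/64$. Let $u_0$ be the left endpoint of $J$. Let $u_{i+1}$ be the first time in $J$ after $u_i$ with $\mu(F_{u_i}\triangle F_{u_{i+1}})>\beta/2$, as long as such a time exists. These times cut $J$ into pieces, the last of which ends at the right endpoint of $J$.

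The last piece and each interval $[u_i,u_{i+1}-1]$ have diameter at most $\beta$, hence gain less than $\gamma$. Every piece therefore has gain less than $\gamma+\kappa\le2\gamma$. Across any piece but the last, $\mu(F_t)$ changes by
\[
2g(u_i,u_{i+1})-\mu(F_{u_i}\triangle F_{u_{i+1}})<4\gamma-\beta/2\le-\beta/4.
\]
Since $\diam I\le\beta_j$, there are at most $4\beta_j/\beta+1\le5\beta_j/\beta$ pieces. Thus $g(J)<10\gamma\beta_j/\beta=10\gamma_j/64<\gamma_j/4$.

It follows that $I$ contains a $(j+1)$-window. Among all these windows, let $I'$ have the smallest right endpoint $u$, and let $I''$ have the largest left endpoint $u'$. Neither the part of $I$ before $u$ nor the part after $u'$ contains a $(j+1)$-window. If $u\ge u'$, this gives $g(I)<\gamma_j/2+2\kappa<\gamma_j$, which is false. So $u<u'$, and $g(u,u')\ge g(I)-\gamma_j/2-2\kappa\ge\gamma_j/4$. This proves (D).

\paragraph{Step 3: the next partition}
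For an interval $I\subseteq I_0$, join two points in a large part of $\Pi$ if they are twins in $F_t$ for at least one $t\in I$. Let $\Theta(I)$ be obtained from $\Pi$ by splitting each large part into the resulting components. It has three properties.
\begin{itemize}
\item Points in different parts of $\Theta(I)$ are not twins at any time in $I$. In particular, $w(\Theta(I))<n/50$ by (A).
\item If $I'\subseteq I$, then $\Theta(I')$ refines $\Theta(I)$.
\item $\Theta(I)$ refines $\Pi(t,2\diam I)$ for each $t\in I$, because joined points satisfy $d_t(y,z)\le2\diam I$.
\end{itemize}
By (D), there is a $1$-window $I$. It contains no calm time and $2\beta_1\le\delta^5$, so $w(\Theta(I))\ge w(\Pi)+R$. We may therefore choose the largest $j\ge1$ for which some $j$-window $I$ satisfies
\[
\Delta:=w(\Theta(I))-w(\Pi)\ge jR.
\]
Then $jR<n/50$. Apply (D) to this $I$ to obtain $I',I'',u,u'$.

By the maximality of $j$, both $w(\Theta(I'))$ and $w(\Theta(I''))$ exceed $w(\Theta(I))$ by less than $R$. Apply (B) to these two refinements of $\Theta(I)$. From each large part of $\Theta(I)$, delete the points that lie outside at least one of its two cores. Call the resulting partition $\Pi'$.

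Fewer than $2R$ points have been deleted, all from parts of size at least $8R$. Hence
\[
w(\Pi')=w(\Theta(I))=w(\Pi)+\Delta,\qquad\Delta\ge R.
\]
So $\Pi'$ satisfies (S3), and it satisfies (S1) on $[u,u']$. Moreover, every large part of $\Pi'$ lies in a large part of $\Pi$, in a part of $\Theta(I')$, and in a part of $\Theta(I'')$.

\paragraph{Step 4: the next cell}
The cell $O$ splits into cells of $\Pi'$. Each of them is determined by a trace on the $\ell(\Pi)-\ell(\Pi')$ points that have left the large parts, and by the intersection sizes with the large parts of $\Pi'$. Suppose that a large part of $\Pi$ contains $b\ge1$ large parts of $\Pi'$. Given the trace, $b-1$ of the intersection sizes determine the last one. This part also contributes at least $(b-1)R$ to $\Delta$. So the number of cells in $O$ is at most
\begin{equation}\label{eq:cells}
2^{\ell(\Pi)-\ell(\Pi')}(n+1)^{\Delta/R}\le2^{\ell(\Pi)-\ell(\Pi')+\Delta}.
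\end{equation}

By Step 3, statement (C) applies to $H=\Gamma(\Pi')$ at both times $u$ and $u'$, with $\varepsilon=2\beta_{j+1}$. Denote its bound by $\eta=4n^2\delta^{13j+13}$. Call a cell of $\Pi'$ in $O$ \emph{good} if $F_u$ has density at most $\delta^6$ in it and $F_{u'}$ has density at least $1-\delta^6$.

The cells in which either density lies strictly between $\delta^6$ and $1-\delta^6$ have total measure at most $2\eta/\delta^6$. In every other cell that is not good, $F_u$ has density at least $1-\delta^6$ or $F_{u'}$ has density at most $\delta^6$. By (C), these cells contribute at most $2\eta$ to $\mu(F_{u'}\setminus F_u)$. By (D) and \eqref{eq:gamma}, the good cells thus have total measure at least
\[
\gamma_j/4-2\eta/\delta^6-2\eta\ge\delta^{13j+6}/4-16n^2\delta^{13j+7}\ge\delta^{13j+7}.
\]
Now $(13j+7)R\le20\Delta$. By \eqref{eq:cells} and (S4), some good cell $O'$ satisfies
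\[
\log|O'|\ge\log|O|-20\Delta-\bigl(\ell(\Pi)-\ell(\Pi')+\Delta\bigr)\ge\ell(\Pi')-21w(\Pi').
\]
Therefore $\Pi'$, $O'$, and $[u,u']$ form a stage of larger weight. This completes the proof of Lemma~\ref{lem:weight}.\qed

\section{Values}\label{sec:val}
A player $A$ is \emph{null} in $v$ if $v(S\cup A)=v(S)$ whenever $S$ and $S\cup A$ are coalitions. For $\sigma\in\Sym(V)$, put $(\sigma v)(S)=v(\sigma^{-1}S)$. The axioms for a value $\varphi$ are the following.
\begin{description}
\item[Efficiency] $\sum_{A\in P}\varphi_A(v)=v(P)$.
\item[Null player axiom] $\varphi_A(v)=0$ if $A$ is null in $v$.
\item[Symmetry] $\varphi_{\sigma A}(\sigma v)=\varphi_A(v)$ for all $\sigma\in\Sym(V)$.
\item[Linearity] The map $\varphi$ is linear.
\item[Positivity] $\varphi_A(v)\ge0$ if $v$ is monotone.
\end{description}
A \emph{linear extension} of $P$ is a linear order of the players in which each set comes after its proper subsets. Its \emph{marginal vector} gives $v(S\cup A)-v(S)$ to player $A$, where $S$ is the coalition of strict predecessors of $A$. A \emph{random-order value} is the expected marginal vector under a fixed distribution on linear extensions. Every such value satisfies all the axioms above, except possibly Symmetry.

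\subsection{Linear values}
Regard $\calD$ as a directed graph with an edge from $S\setminus A$ to $S$ for each maximal player $A$ of $S$. The set of maximal players is denoted by $S^*$. The next lemma is Weber's argument \cite{Weber} in this setting; see also \cite{LG} for the connection with flows, and \cite[Proposition 5]{KVV}.

\begin{lemma}\label{lem:flow}
Let $\varphi$ satisfy Linearity, Efficiency, and the Null player axiom. There are unique real numbers $f_A(S)$ such that
\begin{equation}\label{eq:flow}
\varphi_A(v)=\sum_{S:\,A\in S^*}f_A(S)\,\bigl(v(S)-v(S\setminus A)\bigr).
\end{equation}
They form a unit flow from $\emptyset$ to $P$, possibly with negative entries. If $\varphi$ satisfies Positivity, then the flow is nonnegative and $\varphi$ is a random-order value.
\end{lemma}
\begin{proof}
For fixed $A$, the pairs $\{S\setminus A,S\}$ are disjoint. The functionals $v\mapsto v(S)-v(S\setminus A)$ are therefore linearly independent. Since $\varphi_A$ vanishes on their common kernel, it is a unique linear combination of them. Now apply Efficiency to the indicator of a nonempty coalition $T$. The inflow at $T$ minus the outflow is $1$ if $T=P$, and $0$ otherwise.

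Given $A\in S^*$, consider the monotone game that equals $1$ exactly on the coalitions strictly containing $S\setminus A$. Its value for $A$ is $f_A(S)$. So Positivity makes the flow nonnegative. A nonnegative unit flow in an acyclic graph is a convex combination of directed paths from the source to the sink. Here these paths are the linear extensions.
\end{proof}

\begin{remark}
The positive sharing values of \cite{KVV} satisfy the hypotheses of Lemma~\ref{lem:flow}, so they coincide with the random-order values. The inclusion between the two classes is listed as strict in \cite[Section 3.3]{KVV}. The example given there assigns positive probability to an inconsistent selector. This does not separate the classes, because different distributions on selectors may define the same value.
\end{remark}

For a linear value, write $\varphi_A(v)=\sum_{S\ne\emptyset}c_A(S)v(S)$. The \emph{support} of $\varphi$ consists of the coalitions $S$ with $c_A(S)\ne0$ for some $A$. Symmetry gives $c_{\sigma A}(\sigma S)=c_A(S)$, so the support of a symmetric value is a union of orbits. There is no cancellation in \eqref{eq:flow}. Hence the nonempty endpoints of every edge with nonzero flow belong to the support.

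\subsection{Exact evaluation}
The upper bound comes from the familiar lexicographic orders of subsets, called revlex orders in \cite{FM}.

\begin{definition}
For a bijection $\pi\colon V\to\{1,\dots,n\}$, order the players $A$ by the numbers $\sum_{x\in A}2^{\pi(x)}$. The \emph{lexicographic value} is the average of the marginal vectors of these $n!$ linear extensions.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The lexicographic value is a random-order value. It is symmetric because $\Sym(V)$ permutes the $n!$ orders. Each marginal vector takes $N$ queries, which proves the upper bound.

For the first lower bound, consider the edges with nonzero flow in Lemma~\ref{lem:flow}. Ignoring directions, they contain a path from $\emptyset$ to $P$. Otherwise, summing the conservation equations over the component of $P$ would give $0=1$. This path is an ascent. By Proposition~\ref{pro:ascent}, the support contains an orbit $\Omega$ with $|\Omega|\ge n^{n/210}$.

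If $\varphi$ is positive, choose a linear extension of positive probability. All its nonempty initial segments belong to the support. By Proposition~\ref{pro:chain}, the support contains an orbit $\Omega$ with $|\Omega|\ge L_n$. Its members immediately precede a set with at least two points in some linear extension. In both cases, therefore, $\{\emptyset\}\notin\Omega$.

By Lemma~\ref{lem:interior} in the appendix, there is an information game $v$ such that, for each $S\in\Omega$, a sufficiently small change of $v(S)$ alone produces another information game $v'$. Since $S$ is in the support, $\varphi(v')\ne\varphi(v)$. The runs of an algorithm on $v$ and $v'$ coincide until $S$ is queried. A deterministic algorithm must thus query every $S\in\Omega$ on input $v$. A randomized algorithm must query each of them with probability at least $2/3-1/3$, and we sum over $\Omega$.
\end{proof}

\begin{remark}
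One may keep only the players with at most $k$ points, for a fixed $k$. By \eqref{eq:chain}, every symmetric random-order value on this smaller poset has support of size at least
\[
\left(\frac{2k+2}{e\log(k+2)}-o(1)\right)^n\qquad(n\to\infty).
\]
The restricted lexicographic value has support of size at most $(n+1)^k(k+1)^n$. Indeed, the initial segment ending at $A$ is determined by the ordered list of the points of $A$ and by the distribution of the other points among the gaps. So the base of the optimal exponential cost is $k^{1-o(1)}$ as $k$ grows.
\end{remark}

\subsection{Approximation}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\mathcal S$ be the set of coalitions $S\ne\emptyset,P$ with $\orb(S)\ge L_n$. For $S\in\mathcal S$ and $A\notin S$, the number $|c_A(S)|$ is the probability that $S$ is the coalition of strict predecessors of $A$. By Proposition~\ref{pro:chain}, every linear extension has an initial segment in $\mathcal S$. Hence some player $A$ satisfies
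\[
\Lambda:=\sum_{S\in\mathcal S}|c_A(S)|\ge1/N.
\]
The stabilizer of $A$ has index at most $N$ in $\Sym(V)$. Its orbits on $\mathcal S$ therefore have at least $L_n/N$ elements. As $c_A$ is constant on each of these orbits, every term of the sum is at most $\Lambda N/L_n$.

Run a deterministic algorithm on the game $v(S)=|S|/N$, and suppose that it makes at most $L_n/(2N)$ queries. The coalitions in $\mathcal S$ that are not queried contribute at least $\Lambda/2$ to the sum. On these coalitions put
\[
v^\pm(S)=v(S)\pm\frac{\operatorname{sgn}c_A(S)}{2N},
\]
and let $v^\pm=v$ elsewhere. Both games are monotone with $v^\pm(P)=1$, and the algorithm gives the same output on both. However, $\varphi_A(v^+)-\varphi_A(v^-)\ge1/(2N^2)$. So the error is at least $1/(4N^2)$ on one of them.

For the randomized bound, average the marginal vectors of $\lceil\ln(6N)/(2\varepsilon^2)\rceil$ independent linear extensions drawn from a distribution defining $\varphi$. All marginal contributions lie in $[0,1]$. Hoeffding's inequality and a union bound over the $N$ players finish the proof.
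\end{proof}

\subsection{Nonlinear values}
Without Linearity there is no flow to follow. Instead, we construct a simple game in which any chosen player can be made null by changing only coalitions with large orbits. We then show that an algorithm with few queries cannot react to such changes.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $M=n^{n/210}$. Call a coalition $T$ \emph{reachable} if there are coalitions $S_0=\emptyset,S_1,\dots,S_r=T$ such that $|S_{t+1}\setminus S_t|\le1$ and $\orb(S_t)<M$ for all $t<r$. The reachable coalitions are closed under permutations of the points. They are also closed under taking subcoalitions, since we may replace the last term by a smaller one. By Proposition~\ref{pro:ascent}, $P$ is not reachable. Thus the game $v$ that equals $0$ on reachable coalitions and $1$ on the others is simple and invariant under $\Sym(V)$.

Fix a player $A$, let $H$ be its stabilizer in $\Sym(V)$, and define
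\[
v^A(S)=\begin{cases}v(S\cup A)&S\cup A\in\calD,\\ v(S)&\text{otherwise.}\end{cases}
\]
If $\orb(S)<M$, then $v^A(S)=v(S)$. Indeed, if such an $S$ is reachable, so is the coalition $S\cup A$, and otherwise both worths are $1$. In particular, $v^A(\emptyset)=0$. If $S\subseteq T$ are coalitions and $S\cup A\in\calD$, then $T\cup A\in\calD$. It follows that $v^A$ is a simple game with $v^A\ge v$. It is invariant under $H$, and $A$ is null in it.

Suppose that an algorithm computes $\varphi$ on simple games with at most $q$ queries, where $q^2<M/N$. We claim that $\varphi_A(v)=\varphi_A(v^A)$.

The coalitions on which $v$ and $v^A$ differ form a union of $H$-orbits, each of size at least $M/N$. We turn $v$ into $v^A$ by changing these orbits from $0$ to $1$ one at a time, in order of decreasing cardinality of their coalitions. Consider the step at which an orbit $\Omega$ is changed, and let $k$ be the cardinality of its coalitions. For $Q\subseteq\Omega$, let $u_Q$ be the current game with worth $1$ on $Q$ and worth $0$ on $\Omega\setminus Q$.

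Every $u_Q$ is simple. It lies between $v$ and $v^A$, it equals $v^A$ on coalitions of cardinality greater than $k$, and it equals $v$ on those of cardinality less than $k$. So for $S\subsetneq T$ we have $u_Q(S)\le v^A(S)\le v^A(T)=u_Q(T)$ if $|T|>k$, and $u_Q(S)=v(S)\le v(T)\le u_Q(T)$ if $|T|\le k$.

Put $h(Q)=\varphi_A(u_Q)$. Outside $\Omega$, the current game is invariant under $H$. Symmetry therefore gives $h(\sigma Q)=h(Q)$ for all $\sigma\in H$. Let $Q_0$ and $Q_1$ be the sets of coalitions in $\Omega$ queried on the inputs $u_\emptyset$ and $u_\Omega$, respectively. For uniformly random $\sigma\in H$, the expected size of $Q_0\cap\sigma Q_1$ is $|Q_0||Q_1|/|\Omega|<1$. Choose $\sigma$ for which this intersection is empty. The algorithm receives the same answers on $u_\emptyset$ as on $u_{\sigma Q_1}$, and the same answers on $u_\Omega$ as on $u_{Q_1}$. Hence
\[
h(\emptyset)=h(\sigma Q_1)=h(Q_1)=h(\Omega).
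\]
No step changes $\varphi_A$, which proves the claim.

By the Null player axiom, $\varphi_A(v)=\varphi_A(v^A)=0$ for every player $A$. This contradicts Efficiency, since $v(P)=1$. Therefore $q\ge\sqrt{M/N}\ge n^{n/500}$ for large $n$.
\end{proof}

\begin{remark}
Each of the three axioms in Theorem~\ref{thm:general} is needed, even for positive linear values. Without Symmetry, take one marginal vector. Without the Null player axiom, give $v(P)/N$ to every player. Without Efficiency, give $v(\langle A\rangle)-v(\langle A\rangle\setminus A)$ to $A$, where $\langle A\rangle$ is the coalition of all subsets of $A$. Each of these values takes at most $2N$ queries.
\end{remark}

\subsection{Other approaches}
Query lower bounds are known for the ordinary Shapley value \cite{UM} and for anonymous linear values with full support in multichoice games \cite{Fried}. In our setting the axioms leave a large choice of supports, and the difficulty is to exclude all the small ones.

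The closest combinatorial result known to us is due to Pago \cite{Pago}. Motivated by choiceless computation, he proved that an ordered partition of $\{0,1\}^n$ into parts of size $O(n)$ has an orbit of size superpolynomial in $2^n$. His theorem concerns the entire ordered partition. A linear order trivially has $n!$ images, whereas Propositions~\ref{pro:chain} and~\ref{pro:ascent} find a large orbit for a single term of the sequence. The twin classes of a family are the coarsest supporting partition of its automorphism group in the sense of Anderson and Dawar \cite{AD}, a tool that Pago uses as well.

Two further ideas have familiar antecedents. Following walkers along the edges of an ordered graph goes back to the study of increasing paths \cite{GK}, and the routes in Lemma~\ref{lem:balanced} behave like gossip without duplicate transmissions \cite{Seress}. Separating two query sets by a random permutation is a standard argument for functions with a transitive symmetry group; see \cite{SYZ}.

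\section{Conclusions}\label{sec:concl}
No value satisfying Efficiency, Symmetry, and the Null player axiom can be evaluated exactly on all simple games with polynomially many deterministic queries. Among symmetric random-order values, the optimal cost of exact evaluation is $N^{(1+o(1))\log\log N}$. So the doubly exponential cost of the hierarchical value can be avoided, while a cost of $(n!)^{1-o(1)}$ cannot.

Our bounds are asymptotic, and they count queries. They do not bound the running time of algorithms that read the distribution $p$ itself. Theorem~\ref{thm:linear} uses large state spaces, and Theorems~\ref{thm:general} and~\ref{thm:approx} use monotone games that need not be information games.

Two quantitative questions remain. We do not know whether $L_n$ can be replaced by $n!/C^n$ for a constant $C$. This would make the lexicographic value optimal up to a factor polynomial in $N$. We also do not know whether every ascent has a term with $(n!)^{1-o(1)}$ images. This would extend the sharp exponent to linear values that are not positive.

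\appendix
\section{Information games have an interior point}\label{a:IG}
We use the existence of perfect secret sharing schemes \cite{ISN}, in the form stated in \cite[Theorem 1]{Rauh}. Let $T\ne\emptyset,P$ be a coalition and let $h>0$. There are random variables $X_1,\dots,X_n,Y$ with finite state spaces such that $Y$ has entropy $h$, is independent of $X_A$ for every $A\in T$, and is a function of $X_A$ for every $A\notin T$. Independent combinations of these schemes were used by Rauh \cite{Rauh} to prescribe the terms of a partial information decomposition. We use the same construction.

\begin{lemma}\label{lem:interior}
The set of information games has nonempty interior in the linear space $\{v\in\sfG\mid v(\{\emptyset\})=0\}$.
\end{lemma}
\begin{proof}
For each coalition $T\ne\emptyset,P$, choose $h_T>0$ and a scheme $(X^T,Y^T)$ as above with entropy $h_T$. Take the schemes independent. Let $X_x=(X^T_x)_T$ for $x\in V$, let $Y=(Y^T)_T$, and let $p$ be the joint distribution. We claim that
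\begin{equation}\label{eq:secret}
v_p(S)=\sum_{T:\,S\not\subseteq T}h_T\qquad\text{for all }S\in\calD.
\end{equation}
This is clear for $S=\emptyset$, so let $S$ be nonempty. Under any distribution $q$ admissible in \eqref{eq:vp}, each $Y^T$ with $S\not\subseteq T$ is a function of $X$. The components of $Y$ remain independent under $q$, since $q_Y=p_Y$. Hence $I_q(X;Y)$ is at least the right side of \eqref{eq:secret}. For equality, keep the schemes independent, but make $X^T$ and $Y^T$ independent in every scheme with $S\subseteq T$. This preserves all the required marginals.

The right side of \eqref{eq:secret} is an injective linear function of $(h_T)\in\R^{|\calD|-2}$. Indeed, suppose that it vanishes for all $S$. Taking $S=P$ gives $\sum_Th_T=0$. Then $\sum_{T\supseteq S}h_T=0$ for every $S$, and downward induction gives $h_T=0$ for all $T$. The space in the statement also has dimension $|\calD|-2$. The image of the open positive orthant is therefore open in it.
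\end{proof}

\end{document}
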